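# On Horizon-Independent Error Gaps for the Single-Customer Transportation Problem with Bidirectional Flows

Claude

*Autonomous unpublished manuscript*

A partial linear programming relaxation of a multiperiod trucking problem keeps the numbers of trips integer in the first periods only. For one product, one customer, and two periods, Lei, Zhong, and Chaovalitwongse showed that it changes the optimal number of trips in each period by at most one. We bound these gaps for every planning horizon and every number of integer periods. As in their model, loads are divisible, supply is unlimited, and the trip cost is constant. The storage cost of a period may be any convex, strictly increasing function of the customer's total stock, with or without a capacity. Every optimal solution of the relaxation is matched by an optimal integer solution to within one trip, in total, over every run of consecutive integer periods, and to within eight trips in each relaxed period. When both optimal solutions may be chosen, the gap in each relaxed period is less than two. The constants one and two are best possible. If new and returned products have different holding rates, the gap can instead grow linearly with the horizon.

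*Key words:* partial linear programming relaxation; bidirectional flows; error gaps; proximity; lot sizing

## 1. Introduction

The transportation problem with bidirectional flows asks how many truck trips to run in each period between a distribution center (DC) and a customer. Each trip can deliver new products (the forward flow) and collect used ones (the reverse flow). Deliveries may be made early and pickups late, at the price of storage at the customer's site. The problem is a building block of the integrated production and distribution model of Lei et al. (2009). Their heuristic repeatedly solves a *partial linear programming (LP) relaxation*, in which customer trips are integer only in the first few periods, and implements the decisions for those periods. In this paper, we ask how far the trips of such a relaxation can be from optimal ones.

Two streams of research bear on this question. The first concerns scheduling with bidirectional flows. Del Castillo and Cochran (1996) combined linear programming and simulation to plan flows of reusable containers, and Chen et al. (2007) scheduled container vessels between two ports. The closest result is Proposition 1 of Lei et al. (2009). It treats two periods, the second of which is relaxed, and bounds the gap by one trip in each. The proof enumerates closed-form solutions, and we know of no extension to longer horizons.

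The second stream concerns proximity in mixed-integer programming. Improving on Cook et al. (1986), Paat et al. (2020) considered two linear programs that differ only in their sets $I$ and $J$ of integer variables. They showed that if both have optimal solutions, every optimum of one is within maximum-norm distance $|I\cup J|\Delta$ of an optimum of the other, where $\Delta$ is the largest absolute subdeterminant of the integer constraint matrix. With linear storage costs, our problem is a dual network program in the sense of Conforti et al. (2009), so $\Delta=1$. Zambelli (2026) recently showed that such programs are solvable in strongly polynomial time. For a horizon of $T$ periods, however, the general proximity theorem bounds the gap in a period only by $2T$.

In contrast, our bounds do not depend on the horizon. We consider one product and one customer, with divisible loads, unlimited supply, a constant trip cost, and storage costs that are convex and strictly increasing in total stock. Suppose that the first $k<T$ periods are kept integer.

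- For **every** optimal solution of the relaxation, some optimal integer solution differs from it by at most **one** trip in total over every run of consecutive periods among the first $k$. When $k=T-1$, this holds over the whole horizon. The same two solutions differ by fewer than eight trips in every period (Proposition 1).
- Some pair of optimal solutions differs by at most one trip in each integer period and by fewer than **two** trips in each relaxed period. For $k=0$ and linear uncapacitated storage costs, two can be replaced by a gap of at most one (Proposition 2).
- Under the cost assumptions of Lei et al. (2009), the worst-case gap between the closest pair of optimal solutions is exactly one for $k\in\{0,T-1\}$. It has supremum two for every other $k$ (Proposition 3).

The case $T=2$, $k=1$ of Proposition 1 contains the earlier bound. The assumption that storage is charged on total stock, which Lei et al. also make, cannot be dropped: with separate holding rates, the first-period gap can reach $T-2$ (Proposition 4).

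In §2, we define the problem and give a reformulation. In §3, we prove the bounds. Worst-case instances are given in §4, and §5 discusses limitations and open questions.

## 2. Problem Definition and Solution Approach

We measure all quantities in truckloads, so a truck has capacity one. We write $x^+=\max\{x,0\}$, and from now on $\Delta x_t=x_t-x_{t-1}$.

### Input Data

- $d_t,r_t\ge0$: net demand and net returns in period $t=1,\dots,T$;
- $D_t,R_t$: their sums over periods $1,\dots,t$, with $D_0=R_0=0$;
- $f>0$: cost of a round trip;
- $H_t$: storage cost at the end of period $t<T$. It is convex, continuous, and strictly increasing, either on $[0,\infty)$ or on an interval $[0,\omega_t]$ outside which it is $+\infty$.

### Decision Variables

- $Z_t$: number of trips in period $t$;
- $X_t,Y_t$: forward and reverse shipping quantities;
- $U_t,V_t$: ending stocks of new and used products, with total $S_t=U_t+V_t$.

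### Model

$$
\begin{aligned}
(P_T)\qquad \min\quad & f\sum_{t=1}^{T}Z_t+\sum_{t=1}^{T-1}H_t(U_t+V_t)\\
\text{subject to}\quad & 0\le X_t\le Z_t,\qquad 0\le Y_t\le Z_t,\\
& U_t=U_{t-1}+X_t-d_t\ge0,\\
& V_t=V_{t-1}+r_t-Y_t\ge0,\\
& Z_t\text{ integer}\qquad (t=1,\dots,T),\\
& U_0=V_0=U_T=V_T=0 .
\end{aligned}
$$

Let $\Phi_{T,k}$ be the partial LP relaxation that requires only $Z_1,\dots,Z_k$ to be integer. Thus $\Phi_{T,T}=P_T$. Lei et al. (2009) compare $P_2$ with $\Phi_{2,1}$ for $H_1(s)=hs$ and $f>h>0$.

As in their analysis, zero boundary stocks entail no loss of generality. Consider a feasible instance with gross flows $\bar d_t,\bar r_t$ and prescribed boundary stocks. Set

$$\underline U_t=\Big(U_0-\sum_{m\le t}\bar d_m\Big)^+\ \ (t<T),\qquad \underline V_t=\Big(V_T-\sum_{m>t}\bar r_m\Big)^+\ \ (t>0),$$

with $\underline U_T=U_T$ and $\underline V_0=V_0$. Every solution holds at least these stocks. Subtracting them, and translating the argument of $H_t$, gives $P_T$ with the nonnegative net flows $d_t=\bar d_t+\Delta\underline U_t$ and $r_t=\bar r_t-\Delta\underline V_t$.

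Any bound on the gap must allow a choice among tied optima, even for two periods. Take $H_1(s)=hs$, $f>h$, $d=(1,L)$, and $r=(L,1)$ for a positive integer $L$. Then $(m,L+1-m)$ is an optimal trip vector of both $P_2$ and $\Phi_{2,1}$ for each $m=1,\dots,L$.

Our approach is to work with idle capacity. A *plan* is a nonnegative triple $(Z,U,V)$ with zero boundary stocks whose idle capacities

$$p_t=Z_t-d_t-U_t+U_{t-1},\qquad q_t=Z_t-r_t+V_t-V_{t-1}\tag{1}$$

are nonnegative. Its loads are $X_t=Z_t-p_t$ and $Y_t=Z_t-q_t$. A plan for $\Phi_{T,k}$ also has $Z_1,\dots,Z_k$ integer, so it satisfies all constraints except possibly $X,Y\ge0$. A plan is *lean* if, for all $t$,

$$U_{t-1}=(U_t+d_t-Z_t)^+,\qquad V_t=(V_{t-1}+r_t-Z_t)^+ .\tag{2}$$

**Lemma 1.** *Every plan can be made lean without changing its trips or increasing any stock. A lean plan satisfies $X_t,Y_t\ge0$ and*

$$p_tU_{t-1}=q_tV_t=0.\tag{3}$$

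*The optimal plans for $\Phi_{T,k}$ are lean and are exactly its optimal solutions. They form a nonempty compact set, which is finite if $k=T$.*

**Proof.** Start (2) from $U_T=0$ and $V_0=0$. By induction, the resulting stocks are no larger than those of any plan with the same trips. In particular, they vanish at both ends. They give $X_t=\min\{Z_t,U_t+d_t\}$ and $Y_t=\min\{Z_t,V_{t-1}+r_t\}$, and they satisfy (3). Since each $H_t$ is strictly increasing, optimal plans are lean.

The plan with $Z_t=\lceil\max\{d_t,r_t\}\rceil$ and no stock has finite cost. The lean plans for $\Phi_{T,k}$ of at most this cost form a closed set, which is bounded because $f>0$. This gives existence and compactness. Finiteness for $k=T$ follows because a lean plan is determined by its trips. ∎

We next use a change of variables of the kind that Conforti et al. (2009) apply to lot-sizing sets. A *corridor* is a pair of nondecreasing sequences $(\alpha_t,\beta_t)_{t=0}^T$ such that every *window*

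$$I_t=[D_t+\alpha_t,\ R_t+\beta_t]$$

is nonempty, and $I_0$ and $I_T$ are single points. We denote the width of $I_t$ by $S_t$. The cost of the corridor is

$$f(D_T+\alpha_T-\alpha_0)+\sum_{t=1}^{T-1}H_t(S_t).$$

The corridor is *$k$-admissible* if each of $I_0,\dots,I_k$ contains an integer. A *selection* from it is a nondecreasing sequence $W_t\in I_t$ that is integer for $t\le k$.

**Lemma 2.** *Every plan for $\Phi_{T,k}$ defines a $k$-admissible corridor of the same cost. Every $k$-admissible corridor has a selection, and each selection defines a plan for $\Phi_{T,k}$ of the same cost, with $Z_t=\Delta W_t$. In both directions, the window widths are the total stocks.*

**Proof.** Given a plan, let $\alpha,\beta,W$ be the cumulative sums of $p,q,Z$. By (1), $I_t=[W_t-U_t,W_t+V_t]$, which proves the first claim.

Given a corridor, pick a point in each window, integer for $t\le k$, and take running maxima. The result is a selection because the upper endpoints of the windows are nondecreasing. For any selection, set $U_t=W_t-D_t-\alpha_t$ and $V_t=R_t+\beta_t-W_t$. Then $p_t=\Delta\alpha_t\ge0$ and $q_t=\Delta\beta_t\ge0$, so we obtain a plan. ∎

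Thus optimal plans correspond to $k$-admissible corridors of minimum cost, which we also call optimal. The cost does not depend on the selection. This is where we use that storage is charged on $U_t+V_t$.

## 3. Marginal Analysis for the Error Gaps over an Arbitrary Horizon

Throughout this section, $0\le k<T$. We first move an optimal integer solution toward a prescribed optimal solution of the relaxation. We then allow both solutions to move.

**Lemma 3.** *An optimal corridor for $\Phi_{T,k}$ or $P_T$ has the following properties:*

1. *$\min\{\Delta\alpha_t,\Delta\beta_t\}<1$ for every $t\ge1$;*
2. *if $S_t>1$, then $\Delta\alpha_{t+1}=\Delta\beta_t=0$.*

**Proof.** If the first property fails, subtracting one from $\alpha_m$ and $\beta_m$ for all $m\ge t$ preserves admissibility and saves $f$. If the second fails, we can slightly raise $\alpha_t$ or lower $\beta_t$. The window keeps width at least one, so it still contains an integer, and its cost falls. ∎

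Fix an optimal solution of $\Phi_{T,k}$, and mark its quantities with the superscript $0$. In particular, $W^0_t=\sum_{m\le t}Z^0_m$. Among the finitely many optimal corridors $(\alpha,\beta)$ for $P_T$ with $\alpha_0=0$, choose one that minimizes

$$\Theta=\sum_{t=1}^T\big(|\Delta a_t|+|\Delta b_t|\big),\qquad\text{where } a=\alpha-\alpha^0,\quad b=\beta-\beta^0 .$$

Its windows are $I_t$, with widths $S_t$. Note that $a_t-b_t=S^0_t-S_t$. In particular, $a_0=b_0$ and $a_T=b_T$.

Call a pair of sequences $(\phi,\psi)$ an *exchange* if, for every $t$,

- $\Delta\phi_t$ lies between $0$ and $\Delta a_t$;
- $\Delta\psi_t$ lies between $0$ and $\Delta b_t$;
- $\phi_t-\psi_t$ lies between $0$ and $a_t-b_t$.

An exchange produces the two pairs

$$C=(\alpha-\phi,\ \beta-\psi),\qquad C^0=(\alpha^0+\phi,\ \beta^0+\psi).$$

Moving two optima toward each other in this way is the standard device of proximity proofs (Cook et al. 1986). The truncations used in Lemma 5 are the lattice operations of discrete convex analysis (Murota 2003). What is specific to our problem is the choice of where to stop an exchange so that every window retains an integer.

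**Lemma 4.** *For every exchange, $C$ and $C^0$ are corridors. If $C$ is $T$-admissible and $C^0$ is $k$-admissible, then $\phi$ and $\psi$ are constant.*

**Proof.** Each increment of $C$ or $C^0$ lies between the corresponding increments of the two original corridors, so it is nonnegative. The new widths are $S_t+(\phi_t-\psi_t)$ and $S^0_t-(\phi_t-\psi_t)$. Both lie between $S_t$ and $S^0_t$, and their sum is unchanged. Hence $C$ and $C^0$ are corridors, and by convexity their total cost is at most the original total.

Under the stated admissibility, both are therefore optimal. Passing to $C$ reduces $\Theta$ by $\sum_t(|\Delta\phi_t|+|\Delta\psi_t|)$. An integer translation restores $\alpha_0=0$ without changing the cost or $\Theta$. By the choice of $(\alpha,\beta)$, the reduction is zero. ∎

**Lemma 5.** *There is an integer $N$ such that $b_t\ge N$ and $a_t\le N+1$ for $0\le t\le k+1$.*

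**Proof.** Let $N=\lfloor\min_{t\le k+1}b_t\rfloor$ and $M=N+1$. Then $b_s<M$ for some $s\le k+1$. Suppose that $a_{s'}>M$ for some $s'\le k+1$.

Let $n$ be the first index $n\ge\max\{s,s'\}$ at which $b_n<M<a_n$ fails. It exists because $a_T=b_T$, and $n\ge1$ because $a_0=b_0$. By its definition,

$$b_t<M<a_t\qquad\text{for }k<t<n.\tag{4}$$

One of the following two cases holds. If $n>\max\{s,s'\}$, this follows from $b_{n-1}<M<a_{n-1}$. If $n=s$, Case 1 holds, and if $n=s'$, Case 2 holds.

**Case 1.** $a_n\le M$ and $\min\{b_{n-1},b_n\}\le M$. Set

$$\phi_t=(a_t-M)^+,\qquad \psi_t=(b_t-M)^+\qquad(t<n),$$

and $\phi_t=\psi_t=0$ for $t\ge n$. The map $x\mapsto(x-M)^+$ is nondecreasing and does not increase distances, so the exchange conditions hold before $n$. At $n$, we have $\phi_n=(a_n-M)^+$, and either $\Delta\psi_n=0$ or $\psi_n=(b_n-M)^+$. Thus $(\phi,\psi)$ is an exchange.

We check admissibility.

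- For $t<n$ and $t\le k$, take an integer $y\in I_t$. At $t$, the corridor $C$ is the componentwise minimum of $(\alpha_t,\beta_t)$ and $(\alpha^0_t+M,\beta^0_t+M)$. Its window therefore contains the integer $\min\{y,W^0_t+M\}$. Likewise, the window of $C^0$ contains $\max\{y-M,W^0_t\}$.
- For $k<t<n$, (4) gives $\psi_t=0\le\phi_t$, so the window of $C$ contains $I_t$. No integer is required in the window of $C^0$.
- For $t\ge n$, both windows are unchanged.

Since $a_n\le M<a_{s'}$, we have $s'<n$ and $\phi_{s'}>0=\phi_n$. This contradicts Lemma 4.

**Case 2.** $b_n\ge M$ and $\max\{a_{n-1},a_n\}\ge M$. Set $\phi_t=\min\{a_t-M,0\}$ and $\psi_t=\min\{b_t-M,0\}$ for $t<n$, and set both to zero afterward. This is an exchange for the same reasons as in Case 1.

For $t<n$ and $t\le k$, the windows of $C$ and $C^0$ contain $\max\{y,W^0_t+M\}$ and $\min\{y-M,W^0_t\}$, respectively. For $k<t<n$, we have $\phi_t=0\ge\psi_t$, so the window of $C$ again contains $I_t$. Finally, $s<n$ and $\psi_s<0=\psi_n$, contradicting Lemma 4. ∎

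**Lemma 6.** *For every $t$, $|a_t-b_t|<3$.*

**Proof.** Suppose that $a_m-b_m\ge3$. Let $s<m<n$ be the indices nearest to $m$ on either side at which $a-b<2$. For $s<t<n$, we have $S^0_t\ge2$, so Lemma 3 gives $\Delta\alpha^0_{t+1}=\Delta\beta^0_t=0$. Hence $b_s\le b_m$ and $a_m\le a_n$, and

$$a_m-a_s>a_m-b_s-2\ge1,\qquad b_n-b_m>a_n-2-b_m\ge1.$$

We can therefore choose nondecreasing sequences $\phi$ and $\psi$ with $\Delta\phi_t\le(\Delta a_t)^+$ and $\Delta\psi_t\le(\Delta b_t)^+$ such that

- $\phi_t=0$ for $t\le s$ and $\phi_t=1$ for $t\ge m$;
- $\psi_t=0$ for $t\le m$ and $\psi_t=1$ for $t\ge n$.

The difference $\phi_t-\psi_t$ lies in $[0,1]$ and vanishes unless $s<t<n$. Thus $(\phi,\psi)$ is an exchange.

The window of $C$ contains $I_t$ for $t\le m$, and it contains $I_t-1$ for $t\ge m$. The window of $C^0$ has width at least one for $s<t<n$, and is otherwise an integer translate of the original window. Each new window thus contains an integer whenever the original did, which contradicts Lemma 4.

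If $b_m-a_m\ge3$, the same construction with the two corridors interchanged gives an exchange $(-\phi,-\psi)$ and the same contradiction. ∎

**Proposition 1.** *Let $0\le k<T$. For every optimal solution of $\Phi_{T,k}$, with trips $Z^0$ and total stocks $S^0$, there is an optimal solution of $P_T$, with trips $Z^*$ and total stocks $S^*$, such that*

$$\Big|\sum_{m=s}^{t}(Z^*_m-Z^0_m)\Big|\le1\qquad(1\le s\le t\le k)\tag{5}$$

*and*

$$|S^*_t-S^0_t|<3,\qquad |Z^*_t-Z^0_t|<8\qquad(1\le t\le T).\tag{6}$$

*If $k=T-1$, then (5) holds for all $1\le s\le t\le T$.*

**Proof.** With $N$ from Lemma 5, define the integers

$$W_t=\min\Big\{\lfloor R_t+\beta_t\rfloor,\ \max\big\{\lceil W^0_t+a_t\rceil,\ W^0_{\min\{t,k\}}+N\big\}\Big\}.\tag{7}$$

Because $X^0,Y^0\ge0$, the two sequences

$$W^0_t+a_t=D_t+U^0_t+\alpha_t,\qquad W^0_t+b_t=R_t-V^0_t+\beta_t\tag{8}$$

are nondecreasing. Hence $W$ is nondecreasing. Both entries of the minimum in (7) are at least $D_t+\alpha_t$, the first because $I_t$ contains an integer. Thus $W_t\in I_t$. By Lemmas 1 and 2, $Z^*_t=\Delta W_t$ defines an optimal solution of $P_T$, with $S^*_t=S_t$.

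Put $w_t=W_t-W^0_t$. For $t\le k$, Lemma 5 gives

$$w_t=\min\big\{\lfloor V^0_t+b_t\rfloor,\ \max\{\lceil a_t\rceil,N\}\big\}\in\{N,N+1\}.$$

The sum in (5) is $w_t-w_{s-1}$, so (5) follows. If $k=T-1$, Lemma 5 also gives $w_T=a_T=b_T\in[N,N+1]$, which extends (5) to $t=T$.

The stock bound in (6) is Lemma 6. For the trip bound, Lemma 5 and the monotonicity of (8) give $W^0_{\min\{t,k\}}+N\le W^0_t+b_t$. Therefore, for all $t$,

$$\min\{a_t,b_t-1\}\le w_t\le\max\{a_t+1,b_t\}.$$

By Lemma 6, $w_t-a_t\in(-4,3)$ and $w_t-b_t\in(-3,4)$. Hence $\Delta w_t$ differs by less than seven from each of $\Delta a_t$ and $\Delta b_t$. Applying the first part of Lemma 3 to each corridor gives

$$\min\{\Delta a_t,\Delta b_t\}<1,\qquad \max\{\Delta a_t,\Delta b_t\}>-1 .$$

It follows that $|Z^*_t-Z^0_t|=|\Delta w_t|<8$. ∎

To obtain the best constant in the relaxed periods, we also adjust the solution of the relaxation. The next lemma describes when trips can be moved at no cost.

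**Lemma 7.** *Consider a plan, distinct periods $m$ and $e$, and numbers $0\le\eta\le\delta\le Z_m$ with $\min\{p_m,q_m\}\ge\delta-\eta$. Suppose that either*

- *$m<e$ and $U_l\ge\eta$ for $m\le l<e$, or*
- *$e<m$ and $V_l\ge\eta$ for $e\le l<m$.*

*Then moving $\delta$ trips from period $m$ to period $e$ yields a plan of the same cost.*

**Proof.** On the stated range, lower $U_l$ and raise $V_l$ by $\eta$ in the first case, and do the opposite in the second. All total stocks are unchanged. By (1), $p_m$ and $q_m$ fall by $\delta-\eta$, $p_e$ and $q_e$ rise by $\delta-\eta$, and the other idle capacities are unchanged. ∎

**Proposition 2.** *Let $0\le k<T$.*

*(a) There are optimal solutions $Z^*$ of $P_T$ and $Z^0$ of $\Phi_{T,k}$ such that*

$$|Z^*_t-Z^0_t|\le1\quad(t\le k),\qquad |Z^*_t-Z^0_t|<2\quad(t>k).$$

*(b) If $k=0$ and $H_t(s)=h_ts$ on $[0,\infty)$ for every $t$, they can be chosen so that $|Z^*_t-Z^0_t|\le1$ for all $t$.*

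**Proof.** Call a pair of optimal solutions *eligible* if its gap is at most one in each period $t\le k$. By Proposition 1 and Lemma 1, the eligible pairs form a nonempty compact set. Choose one that minimizes

$$\Psi=\sum_{m=1}^T(Z^*_m-Z^0_m)^2 .$$

Suppose that the asserted bound fails in some period $t>k$. Let $(Z,U,V)$ be the member of the pair with more trips in period $t$, let $(Z',U',V')$ be the other, and put $z=Z-Z'$.

We assign a step size $\sigma>0$ to $Z$ and a step size $\tau>0$ to $Z'$. For (a), take $\sigma=\tau=1$. For (b), the step of the integer solution is $1$ and that of the LP solution is $z_t-1$. In both cases $z_t\ge\sigma+\tau$, and changing a trip count by its step respects the integer requirements.

**Step 1. Adding trips to $Z'$.** Let $i$ be the last index before $t$ with $U'_i<\tau$. Let $j$ be the first index from $t$ onward with $V'_j<\tau$. We claim that

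$$Z'_m=0\quad\text{or}\quad z_m\ge\sigma\qquad(i<m\le j).\tag{9}$$

Suppose that (9) fails at $m$, so that $m\ne t$. Apply Lemma 7 with $\eta=\delta=\min\{\tau,Z'_m\}$ to move $\delta$ trips of $Z'$ from $m$ to $t$. If $Z'_m$ is required to be integer, then $\delta=1$. Otherwise $Z'=Z^0$, and both periods are relaxed. The new plan is thus feasible and optimal. The pair remains eligible, because for $m\le k$ the gap $z_m\in\{-1,0\}$ rises by one. Since $z_t-z_m>\tau\ge\delta$, the value of $\Psi$ falls, a contradiction.

Let $(\hat Z,\hat U,\hat V)$ be the lean plan obtained by adding $\tau$ trips to $Z'$ in period $t$. By (2),

$$\hat U_i=\hat V_j=0,\qquad \hat S_l=S'_l-\tau\quad(i<l<j),$$

and no stock increases. Replacing $Z'$ by $\hat Z$ would lower $\Psi$ without changing the first $k$ trip counts. Hence $\hat Z$ is not optimal, which implies

$$\tau f>\sum_{i<l<j}\big[H_l(\hat S_l+\tau)-H_l(\hat S_l)\big].\tag{10}$$

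Call a period $m$ with $i<m\le j$ *active* if $Z_m\ge\hat Z_m+\sigma$. Period $t$ is active, and by (9) every inactive period in this range has $\hat Z_m=0$. Period $i+1$ is active: if $i+1<t$, then $U'_{i+1}>U'_i$, so $Z'_{i+1}>0$. Period $j$ is active as well: if $j>t$, then $V'_{j-1}>V'_j$, so $Z'_j>0$.

**Step 2. Classifying the active periods.** Put $u=U-\hat U$ and $v=V-\hat V$, and let $p,q$ be the idle capacities of $Z$. By (1), every period $l$ satisfies

$$u_l\ge u_{l-1}+(Z_l-\hat Z_l)-p_l,\qquad v_{l-1}\ge v_l+(Z_l-\hat Z_l)-q_l.\tag{11}$$

Call an active period $m$ *forward* if $u_{m-1}\ge0$, and *reverse* if $v_m\ge0$. We show that no period $m$ is both. Suppose otherwise. We have $\min\{p_m,q_m\}<\sigma$, since otherwise $\sigma$ trips could be deleted from $Z_m$. Put $\eta=\sigma-\min\{p_m,q_m\}>0$.

**Case 1.** $p_m\le q_m$. By (11), $u_m\ge\eta$. Whenever $u_{l-1}\ge\eta$, we have $U_{l-1}>0$, so $p_l=0$ by (3). Then $u_l\ge\eta$ unless $Z_l<\hat Z_l$. Since $u_T=0$, there is a first period $e>m$ with $Z_e<\hat Z_e$, and $U_l\ge u_l\ge\eta$ for $m\le l<e$.

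**Case 2.** $q_m<p_m$. By (11), $v_{m-1}\ge\eta$. Whenever $v_l\ge\eta$, we have $q_l=0$ by (3), and $v_{l-1}\ge\eta$ unless $Z_l<\hat Z_l$. Since $v_0=0$, there is a last period $e<m$ with $Z_e<\hat Z_e$, and $V_l\ge\eta$ for $e\le l<m$.

In either case, Lemma 7 moves $\sigma$ trips of $Z$ from $m$ to $e$ at no cost. Period $t$ is active, so $e\ne t$ and $z_e<0$, while $z_m\ge\sigma$. The move therefore lowers $\Psi$. It preserves eligibility, because any gap that it changes among the first $k$ periods becomes zero. This is a contradiction.

**Step 3. Deleting trips from $Z$.** Since $\hat U_i=\hat V_j=0$, period $i+1$ is forward and period $j$ is reverse. By Step 2, there are a forward period $x$ and a reverse period $y$, with $i<x<y\le j$, such that no period strictly between them is forward or reverse. We claim that

$$u_l<0\quad\text{and}\quad v_l<0\qquad(x\le l<y).\tag{12}$$

We have $u_{y-1}<0$ because $y$ is not forward, and $v_x<0$ because $x$ is not reverse. An active period $m$ between $x$ and $y$ has $u_{m-1}<0$ and $v_m<0$. An inactive one has $\hat X_m=\hat Y_m=0$, so $u_{m-1}\le u_m$ and $v_m\le v_{m-1}$. Backward induction for $u$ and forward induction for $v$ prove (12).

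By (11) and (12), $p_x>\sigma$ and $q_y>\sigma$. Delete $\sigma$ trips from $Z_x$, and raise $V_l$ by $\sigma$ for $x\le l<y$. This lowers $p_x$ and $q_y$ by $\sigma$ and leaves the other idle capacities unchanged, so it yields a plan. Optimality of $Z$ gives

$$\sigma f\le\sum_{x\le l<y}\big[H_l(S_l+\sigma)-H_l(S_l)\big].\tag{13}$$

Every index in (13) also occurs in (10), and the terms of (10) are nonnegative. For (a), we have $\sigma=\tau=1$, and $S_l<\hat S_l$ by (12). By convexity, each term of (13) is at most the corresponding term of (10), a contradiction. For (b), the two inequalities read

$$\sum_{i<l<j}h_l<f\le\sum_{x\le l<y}h_l,$$

which is again a contradiction. ∎

Two extensions noted by Lei et al. (2009) carry over to any horizon. A unit holding cost $h_{DC}<h$ at the DC only replaces the customer's rate $h$ by $h-h_{DC}$. With several customers and sufficient supply, the problem separates by customer, so Propositions 1 and 2 hold for all customers simultaneously.

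## 4. Worst-Case Study

We first determine the exact gap under the cost assumptions of Lei et al. (2009), namely $H_t(s)=hs$ and $f>h>0$. For such an instance, minimize $\max_t|Z^*_t-Z^0_t|$ over all pairs of optimal solutions of $P_T$ and $\Phi_{T,k}$. Let $\rho(T,k)$ be the supremum of this minimum over all such instances.

**Proposition 3.** *We have $\rho(T,k)=1$ for $k\in\{0,T-1\}$, and $\rho(T,k)=2$ for $1\le k\le T-2$. For every $1\le k<T$, there is an instance in which all pairs of optimal solutions differ by one trip in period $k$.*

**Proof.** The upper bounds follow from Propositions 1 and 2. For the lower bounds, take $0<\varepsilon<1/2$, $h=1$, and $f=1/\varepsilon$. Flows that are not specified are zero.

**Case 1.** $k=0$. With $d_1=\varepsilon$, we have $Z^*_1=1$ and $Z^0_1=\varepsilon$. The gap tends to one as $\varepsilon\to0$.

**Case 2.** $1\le k\le T-1$. Let $(r_k,r_{k+1})=(1-\varepsilon,1)$. The unique optimum of $P_T$ uses one trip in each of these two periods and costs $2f$. In $\Phi_{T,k}$, any solution with a trip in the first $k$ periods costs at least $2f$, because one truckload of returns arises later. Collecting everything in period $k+1$ costs

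$$(2-\varepsilon)f+1-\varepsilon=2f-\varepsilon .$$

Thus $Z^0_k=0$, whereas $Z^*_k=1$.

**Case 3.** $1\le k\le T-2$. Let $(r_k,r_{k+1},r_{k+2})=(1-\varepsilon,1-\varepsilon,\varepsilon)$. As in Case 2, a solution of $\Phi_{T,k}$ with a trip in the first $k$ periods costs at least $2f$. Any other solution costs at least $2f-\varepsilon$, with equality exactly for the trips $(0,2-2\varepsilon,\varepsilon)$ in these three periods.

In $P_T$, the trips $(1,0,1)$ cost $2f+1-\varepsilon<3f$. An optimum therefore uses exactly two trips, one of them in period $k+2$ or later. If the other were in period $k+1$, we would have $V_k=1-\varepsilon$ and $V_{k+1}\ge1-2\varepsilon>0$, which costs more. Hence $Z^*_{k+1}=0$, and the gap $2-2\varepsilon$ tends to two. ∎

The zero flows in these instances are inessential. Adding one to every $d_t$ and $r_t$ translates each window by an integer, so the optimal corridors are unchanged. Each of them has only one selection, and hence the gaps are unchanged as well.

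The freedom to choose $Z^0$ in Proposition 2 is necessary. Take $T=3$, $k=0$, $h=1$, $f=3$, a small $\varepsilon>0$, and

$$d=(0,\ 2+2\varepsilon,\ 2-\varepsilon),\qquad r=(2-\varepsilon,\ 2+2\varepsilon,\ 0).$$

A solution with $n$ trips in total has $n\ge4+\varepsilon$, and its stocks satisfy

$$S_1\ge(2-\varepsilon-Z_1)^++(4+\varepsilon-n+Z_1)^+ .$$

The same inequality holds for $S_2$ with $Z_3$ in place of $Z_1$. The cost is thus at least $3n+2(6-n)\ge16+\varepsilon$. This value is attained by $Z^0=(2-\varepsilon,3\varepsilon,2-\varepsilon)$.

The integer solution $(1,3,1)$ has $S_1=S_2=1$ and costs $17$. Six or more trips cost more, and with $n=5$ the stock inequalities give $S_1+S_2>2$ unless $Z_1=Z_3=1$. So $(1,3,1)$ is the unique integer optimum, and the gap in period 2 is $3-3\varepsilon$. The best constant for the trip bound in (6) therefore lies between three and eight.

Finally, we show that the bounds depend on charging both kinds of stock at the same rate.

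**Proposition 4.** *Let $T\ge3$, and replace the storage cost by $\sum_t(h^FU_t+h^RV_t)$ with constant rates $h^F,h^R>0$. There is an instance in which every optimal solution of $P_T$ and every optimal solution of $\Phi_{T,1}$ satisfy $Z^0_1-Z^*_1\ge T-2$.*

**Proof.** Let $r_1=T-1$ and $d_t=1/(T-1)$ for $t\ge2$, with all other flows zero. Take $f=T$, $h^R=1$, and $h^F=2T^3$.

The integer solution $(0,1,\dots,1)$ holds no new products and costs less than $2T^2$. Omitting the trip in a period $t\ge2$ forces $U_{t-1}\ge1/(T-1)$, which alone costs more than $2T^2$. Every trip added to $(0,1,\dots,1)$ costs $T$ and saves at most $T-1$ in storage. Hence $Z^*_1=0$.

Now consider a solution of $\Phi_{T,1}$ with $Z_1\le T-3$. Its trips after period 1 collect at least two truckloads but deliver at most one. We can therefore remove fractional trips totaling one from those periods without changing any delivery. Add one trip in period 1, and use it to collect one truckload that was collected later, including everything displaced by the removal. The trip cost is unchanged, no stock rises, and $V_1$ falls. Thus every optimum has $Z^0_1\ge T-2$. ∎

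## 5. Concluding Remarks

We have shown that the error gaps of the partial LP relaxation do not grow with the horizon in the single-customer problem with a constant trip cost and convex, strictly increasing costs of total stock. In the periods kept integer, the errors do not accumulate: by (5), the nonzero gaps equal $+1$ or $-1$ and alternate in sign. In the relaxed periods, the two-period constant fails as soon as $T=3$, and two is the correct constant for the closest pair of optima.

Several questions remain. First, when the relaxed solution is prescribed, we have located the best per-period constant only between three and eight. Second, our results concern the trips and stocks of one relaxation in which every period is represented. They do not bound the effect of merging late periods, or the total cost of a rolling-horizon run, both of which enter the heuristic of Lei et al. (2009). Third, we have not treated suppliers, production setups, or limited supply at the DC. Proposition 4 shows that even a modest change in the cost structure can make the gap grow with the horizon, and it would be useful to know how the gap depends on the ratio of the two holding rates.
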